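# Lower bounds for greedy and multi-pass separation of linear-quadratic near-separable mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kervazo, Gillis and Dobigeon gave two algorithms for separating linear-quadratic (LQ) mixtures with pure pixels. The greedy one, SNPALQ, is cheap but is guaranteed only under a restrictive condition. The brute-force one is expensive but, without noise, only needs the sources to have a positive order-four margin. We prove that no greedy algorithm has both advantages. With 80 sources, 99 bands and no noise, every deterministic selection rule can be forced to extract all $n$ pixels before it has all the sources, although the margin is positive (doubly exponentially small in $n$). For each fixed $p$, every randomized algorithm that finds the sources exactly in $p$ passes needs $\Omega(n^{1/(4p+1)})$ bits of memory, even with an inverse-polynomial margin. For noiseless linear mixtures of $r$ sources, $r$ passes and $r+1$ stored pixels suffice. The exponent has the right order in $p$: for fixed numbers of sources and bands, a known noise bound and $p>r$, we give a randomized screening algorithm that stores about $n^{r/(p-1)}$ pixels and only needs a positive order-four margin.

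## 1. Introduction

In blind source separation (BSS), one observes $n$ vectors of $\mathbb R^m$, here called *pixels*, and seeks the $r$ *sources* $W=[w_1,\dots,w_r]$ from which they were mixed. For linear mixtures, the problem is tractable when every source occurs as a *pure* pixel. One can test each pixel against the convex hull of the others, as Arora et al. do [3]. One can also extract the sources one at a time, as the successive nonnegative projection algorithm (SNPA) does [10]. Without noise, both approaches work under the same hypothesis, so nothing is lost by being greedy. We show that this fails once the sources interact.

### 1.1. LQ mixing model

Let $\Pi_q(W)$ list the entrywise products of between $1$ and $q$ columns of $W$, with repetitions allowed. Following Kervazo, Gillis and Dobigeon [12], we call
$$\bar X=\Pi_2(W)H+N\in\mathbb R^{m\times n}$$
*LQ near-separable with noise level $\epsilon$* if the columns of $H$ are nonnegative with sum at most one, each source has a pure pixel, and the columns of $N$ have norm at most $\epsilon$. We say *LQ separable* when $\epsilon=0$. The *order-$q$ margin* is
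$$\alpha_q(W)=\min_j\ \operatorname{dist}\big(w_j,\ \operatorname{conv}(0,\Pi_q(W)_{\setminus\{j\}})\big),$$
where the subscript removes the column $w_j$. Throughout, $0\le W\le 1$ and $\alpha_2(W)>0$.

**Application 1.1 (Hyperspectral imaging).** The sources are reflectance spectra sampled in $m$ bands, and their products model light scattered by two materials. An image has few materials and millions of pixels. We therefore keep $m$ and $r$ fixed and let $n$ grow.

### 1.2. Screening issue in LQ-BSS

The two algorithms of [12] have complementary limitations.

- **SNPALQ** repeatedly extracts the pixel farthest from the convex hull of the origin, the extracted pixels and their pairwise products. Its guarantee [12, Theorem 3.2] requires, at every step, a remaining source whose residual is more than twice that of every product of two sources. This often fails on real spectra [12, Section 4.2.3].
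- **The brute-force algorithm (BF)** tests each pixel against all the others and their products. Without noise, it only needs $\alpha_4(W)>0$ [12, Theorem 3.3], but it is too costly for a whole image.

The remedy proposed in [12] is to screen the pixels with SNPALQ and run BF on those retained. In the reported experiments, hardly more than $r$ pixels are retained, but no bound is proved. Could a better selection rule, or any algorithm making a few passes with little memory, screen correctly whenever $\alpha_4(W)>0$?

### 1.3. Earlier work

We know of no previous lower bound for this question. The closest results concern other problems. Memory $n^{\Theta(1/p)}$ in $p$ passes was established for comparison-based selection by Munro and Paterson [15]. For low-dimensional linear programming, such trade-offs are due to Chan and Chen [7] and to Assadi, Karpov and Zhang [4].

Our memory bound uses round elimination [14]. The device of hiding a correlated instance among independent copies of its marginals is taken from Alon, Nisan, Raz and Weinstein [2]. Our algorithm combines Clarkson's reweighting [8], with the large multiplier of [4], and the tournament domination argument of Alon et al. [1]. It was suggested by Yannakakis's protocol for unambiguous certificates [16]. The main new ingredient is the construction of the hard LQ mixtures.

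### 1.4. Contributions

We answer the question negatively, with no complexity assumption. The lower bounds concern exact recovery from noiseless data.

- With $r=80$ and $m=99$, every deterministic greedy algorithm must extract all $n$ pixels of some mixture with a positive, very small, order-four margin (Theorem 3.1).
- In the same dimensions and for fixed $p$, every $p$-pass algorithm needs $\Omega(n^{1/(4p+1)})$ bits, even if $\alpha_4(W)\ge n^{-O(1)}$ (Theorem 3.2).
- For fixed even $r\ge6$ and enough bands, SNPALQ itself can need $\alpha_4(W)^{-\Omega(r^2)}$ steps as the margin tends to zero (Theorem 3.3).
- For fixed $m,r$, known $\epsilon$ and $p>r$, randomized screening under $\alpha_4(W)>0$ is possible with about $n^{r/(p-1)}$ stored pixels (Theorem 3.4).

### 1.5. Notation

We write $[k]=\{1,\dots,k\}$, $\odot$ for the entrywise product, and $\|\cdot\|$ for the Euclidean norm. We set $K(W)=\max_j\|w_j\|$ and
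$$\mathcal H(V)=\operatorname{conv}(0,\Pi_2(V)),\qquad e(V,V')=\max_k\operatorname{dist}(v_k,\mathcal H(V')).$$

## 2. Algorithms for LQ-BSS: greedy, multi-pass and tournament screening

### 2.1. Greedy and multi-pass algorithms

**Definition 2.1.** A *deterministic greedy algorithm* assigns a score function on $\mathbb R^m$ to each list of already extracted vectors. Scores may lie in any totally ordered set and may depend on $m,n,r$. Each step extracts a remaining pixel of largest score, with ties going to the smallest index.

SNPALQ uses the score $\min_{y\in\mathcal H(V)}f(x-y)$, where $V$ holds the extracted pixels. Assumption 2.1 of [12] implies, for some $0<\mu\le L$,
$$\tfrac\mu2\|x\|^2\le f(x)\le \tfrac L2\|x\|^2. \tag{2.1}$$
Definition 2.1 also allows products of higher order, nonconvex scores, and scores that are hard to compute.

**Definition 2.2.** A *$p$-pass algorithm with $S$ bits* reads the pixels in order $p$ times and carries at most $S$ bits from one pixel to the next. It knows its position and has unlimited computation and free random bits. Its output is computed from its final state. It *succeeds* on an LQ separable matrix if it outputs either the indices of $r$ pure pixels, one per source, or a set of pixels, given as vectors, that contains every source.

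A greedy algorithm run for $k$ steps, even with random scores, makes $k$ passes and stores $k+1$ pixels with their indices.

**Remark 2.3 (Linear mixtures).** For noiseless linear mixtures with $\alpha_1(W)>0$, $r$ greedy steps suffice (cf. [10]). Rank pixels by their distance to $\operatorname{conv}(0,V)$, and then by their norm. By convexity, a farthest pixel is a convex combination of farthest sources. Strict convexity of $\|\cdot\|^2$ then makes the selected pixel a source.

### 2.2. Tournament screening

Say that $V'$ *undercuts* $V$ if $e(V',V)\le e(V,V')$. Of any two matrices, at least one undercuts the other. Lemma B.9 gives a number $\kappa=\kappa(m,r)$ for which step (c) below is always possible.

**Algorithm 2.1: Tournament screening (TS).** The input is $\bar X$, $r$, $\epsilon$ and an integer $p>r$.

1. Set $T=p-1$, $\beta=\lceil(3n)^{r/T}\rceil$ and $\gamma=1/(\beta\kappa T)$. Set $M=\lceil C\gamma^{-1}\log(T/\gamma)\rceil$, with $C=C(m,r)$ large enough. Give every pixel weight one.
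2. Repeat $T$ times:
   - (a) Draw $M$ pixels independently, with probabilities proportional to the weights.
   - (b) Let $\mathcal C$ be the set of $V\in[0,1]^{m\times r}$ such that all drawn pixels are within $\epsilon$ of $\mathcal H(V)$.
   - (c) Choose $V_1,\dots,V_\kappa\in\mathcal C$ such that each member of $\mathcal C$ is undercut by one of them.
   - (d) *Flag* each pixel that is farther than $\epsilon$ from some $\mathcal H(V_j)$, and multiply its weight by $\beta$.
3. For each of the $\kappa rT$ columns chosen in steps (c), output a nearest pixel.

Weights are recomputed from the stored samples, using a fixed rule in step (c). With reservoir sampling, each round takes one pass, as does step 3.

## 3. Theoretical results

The first two theorems are stated here for the order-four margin. Appendix B proves them for a margin of any fixed order $Q\ge4$, with $r=4Q^2+3Q+4$ and $m=(2Q+1)(2Q+3)$.

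### 3.1. Lower bounds

A mixture has *nonlinearity $\nu$* if every mixed pixel gives total weight $\nu$ to products of sources. Fix any rational $\nu\in(0,1/2]$.

**Theorem 3.1 (Greedy algorithms, simplified version).** Let $r=80$, $m=99$ and $n>r$. For every deterministic greedy algorithm, there is an LQ separable matrix with $n$ distinct pixels, nonlinearity $\nu$ and $\alpha_4(W)\ge 2^{-O(3^n)}$, on which the algorithm needs all $n$ steps to extract the sources.

**Theorem 3.2 (Multi-pass algorithms, simplified version).** Let $r=80$, $m=99$ and $p\ge1$. There is a constant $C=C(p,\nu)$ such that the following holds for all large $n$. Suppose that a $p$-pass algorithm with $S$ bits succeeds with probability at least $2/3$ on every LQ separable matrix with $n$ pixels, nonlinearity $\nu$, rational entries of at most $C\log n$ bits, and $\alpha_4(W)\ge n^{-C}$. Then
$$S\ \ge\ \frac{n^{1/(4p+1)}}{256\,p^2}.$$

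**Theorem 3.3 (SNPALQ).** Let $r=2k$ with $k\ge3$, and let $D=\binom k2$. There is an $m$ such that, for every $f$ satisfying (2.1) and all small $\eta>0$, some LQ separable matrix has $\eta/2\le\alpha_4(W)\le\eta$ and has $\Omega(\eta^{-(D-1)/2})$ mixed pixels, all of which SNPALQ must extract before it has every source. The implied constant depends on $k,\mu,L$.

### 3.2. Interpretation of the lower bounds

**Condition on the residuals.** The residual condition of [12, Theorem 3.2] cannot be replaced by positivity of a margin of any fixed order, whatever the selection rule. Allowing a number of steps depending only on $m$ and $r$ does not help. By Theorem 3.2, neither does randomization.

**Nonlinearity level.** Section 4.2.3 of [12] suggests bringing $\nu$ into the analysis. Our bounds hold for arbitrarily small fixed $\nu$, in contrast with the case $\nu=0$ of Remark 2.3. No squared source is used, so they also hold for bilinear mixtures.

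**Mechanism.** Four sources encode a common hidden point. Each, multiplied by fixed sources, generates decoys for another, in a cycle. Following the whole cycle back to a source takes a product of order five, which the order-four margin does not constrain. Each family of decoys is displaced along its own axis, at many nested scales. The hidden point is found by comparing the families, and one pass resolves only a bounded number of scales.

**Size of the margin.** The margins in these worst-case examples shrink with $n$. The theorems do not exclude recovery to a fixed accuracy: for fixed $m$, keeping one pixel per cell of a fixed grid takes one pass and a bounded number of pixels. They are therefore compatible with the experiments of [12].

### 3.3. Robustness of TS

**Theorem 3.4.** Fix $m$ and $r$. Let $\bar X$ be LQ near-separable with known noise level $\epsilon\ge0$ and $\alpha_4(W)>0$, and let $p>r$. TS makes $p$ passes, stores $O(p^2n^{r/(p-1)}\log(pn))$ pixels and a few counters, and outputs $O(p)$ pixels. With probability at least $2/3$, every source is within
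$$29\,\epsilon\,K(W)/\alpha_4(W)$$
of an output pixel. If $\epsilon=0$, BF applied to the output then returns $W$.

For a large enough constant $p$ and rational inputs of $\Lambda$ bits, TS can be run in time $n(\Lambda+\log n)^{O(1)}$. The implied constants depend on $m$ and $r$.

On the inputs of Theorem 3.2 with fixed $p>r$, the optimal memory is thus $n^{\Theta(1/p)}$. Also, $O(r\log n)$ passes suffice with polylogarithmically many stored pixels. The constants in TS are very large. Its role is to show that the lower bound has the right form.

## 4. Conclusion

Under the order-four condition alone, LQ mixtures cannot be separated by a bounded number of greedy steps, even in fixed dimensions and without noise. Three questions remain open: the constant in the exponent $\Theta(1/p)$, the least number of sources for which the lower bounds hold, and whether TS has a version whose cost is polynomial in $m$ and $r$.

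## Appendix A. A few useful results

**Lemma A.1 ([9]).** If $Z$ has at most $2^S$ values and $Y_1,\dots,Y_b$ are independent, then $\sum_c I(Z;Y_c)\le S$. For any finite random variables $Y,Z$, the expected total variation distance between the law of $Y$ given $Z$ and the law of $Y$ is at most $\sqrt{I(Z;Y)}$.

**Lemma A.2 ([6, 11]).** Consider a probability distribution on a finite set and a family of subsets of VC-dimension at most $d$. Let $0<\gamma,\zeta\le1/2$. With probability at least $1-\zeta$, a sample of $O(\gamma^{-1}(d\log\gamma^{-1}+\log\zeta^{-1}))$ independent points meets every member of measure greater than $\gamma$.

**Lemma A.3 ([5, Chapters 13–14], [13, Chapter 10]).** Every first-order formula $F(x,y)$ over the reals has a quantifier-free equivalent, and the sets $\{x:F(x,y)\}$ have finite VC-dimension. Suppose a satisfiable formula has a bounded number of variables and $M$ polynomials of bounded degree with $\Lambda$-bit coefficients. Then a solution can be found in time $(M\Lambda)^{O(1)}$, with algebraic coordinates of bounded degree and bit size $\Lambda^{O(1)}$.

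## Appendix B. Proofs of the main results

We start with a form of the argument behind BF [3, 12].

**Lemma B.1.** Let $\alpha=\alpha_4(W)>0$. Let $V$ have entries in $[0,1]$ and all its columns within $\delta$ of $\mathcal H(W)$. If a source $w$ is within $\delta$ of $\mathcal H(V)$, then some column of $V$ is within $\delta(1+6K(W)/\alpha)$ of $w$.

*Proof.* Choose $y_k\in\mathcal H(W)$ with $\|v_k-y_k\|\le\delta$. Let $\theta_k$ be the weight of $w$ in a representation of $y_k$, and let $\theta=\max_k\theta_k$. All entries lie in $[0,1]$, so $\|v_k\odot v_l-y_k\odot y_l\|\le2\delta$. Hence some $z\in\mathcal H(Y)$ is within $3\delta$ of $w$.

Expand $z$ as a convex combination of $0$ and the columns of $\Pi_4(W)$. The weight of $w$ is at most $\theta$, because $y_k\odot y_l$ only contributes products of order at least two. Thus $(1-\theta)\alpha\le3\delta$. For $k$ attaining $\theta$, we get $\|y_k-w\|\le2K(W)(1-\theta)\le6K(W)\delta/\alpha$. ∎

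Taking $\delta=0$ shows that any set of noiseless pixels containing the sources determines them. They are exactly the members lying outside $\mathcal H$ of the other members, which is the test made by BF.

### B.1. The hard mixtures

Fix $Q\ge4$ and a rational $\nu\in(0,1/2]$. In B.1–B.3, implied constants depend only on $Q$ and $\nu$, and
$$r=4Q^2+3Q+4,\qquad m=(2Q+1)(2Q+3).$$
Indices in $[Q]$ are cyclic.

For $b\ge2$, let $\mathcal T_h=([b]^Q)^h$. Its elements are sequences $t=(t_1,\dots,t_h)$ with $t_\ell\in[b]^Q$. Call $s\ne t$ an *$i$-deviation* of $t$ if, at the first level $\ell$ where they differ, $s_\ell$ and $t_\ell$ differ only in coordinate $i$.

**Proposition B.2.** For $b\ge2$ and $h\ge1$, there are $r-Q$ *fixed sources* and vectors $x_i(t)$, for $i\in[Q]$ and $t\in\mathcal T_h$, all distinct and in $[0,1]^m$, with the following properties. Let $W(t)$ consist of the fixed sources and $x_1(t),\dots,x_Q(t)$.

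1. If $s$ is an $i$-deviation of $t$, then $x_i(s)\in\mathcal H(W(t))$, with total weight $\nu$ on products and none on squares.
2. All entries are rationals of $O(3^h\log b)$ bits.
3. $\alpha_Q(W(t))\ge2^{-O(3^h\log b)}$ for every $t$.

We first build positive vectors, called *prototypes*, and then bring their entries into $[0,1]$.

**Scales.** Set $\sigma_1=1/(256Qb)$, $\sigma_{\ell+1}=\sigma_\ell^3$ and $\delta=\sigma_h^2/32$. Define
$$\xi_j(t)=1+\sum_{\ell=1}^h\sigma_\ell\, t_{\ell,j}\in[1,2],\qquad g(t)=\big(\xi_j(t),\,1/\xi_j(t)\big)_{j\in[Q]}\in\mathbb R^{2Q}.$$
The levels after $\ell$ contribute at most $2b\sigma_\ell^3\le\sigma_\ell/2$ to $\xi_j$. In particular, $g$ is injective.

Let $P_i$ be the set of vectors $k=(k_j^+,k_j^-)_{j\in[Q]}$ of the form
$$k_i^\pm=1+q\pm a,\qquad k_j^\pm=1-\frac{q}{4Q}+c_j^\pm\quad(j\ne i),$$
where
$$|a|\le\tfrac12,\qquad q\ge\delta,\qquad c_j^\pm\ge0,\qquad q+\sum_{j\ne i}(c_j^++c_j^-)\le\tfrac12.$$
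This is an injective affine image of the product of a segment and a $(2Q-1)$-simplex. It has $4Q$ vertices, and its entries lie in $[1/2,2]$.

**Lemma B.3.**

(i) If $s$ is an $i$-deviation of $t$, then the entrywise ratio $g(s)/g(t)$ lies in $P_i$.

(ii) If $\emptyset\ne I\subseteq[Q]$ and $k^{(i)}\in P_i$ for $i\in I$, then the entries of $\bigodot_{i\in I}k^{(i)}$ sum to more than $2Q$.

*Proof.* (i) Let $\ell$ be the first differing level. Put $\Delta_j=\xi_j(s)-\xi_j(t)$ and $\rho_j=\xi_j(s)/\xi_j(t)$. Then
$$|\rho_j^{\pm1}-1|\le|\Delta_j|,\qquad \sigma_\ell/2\le|\Delta_i|\le2b\sigma_\ell,\qquad |\Delta_j|\le2b\sigma_\ell^3\quad(j\ne i).$$
Take $a=(\rho_i-\rho_i^{-1})/2$, so that $|a|\le1/2$, and
$$q=\frac{\rho_i+\rho_i^{-1}}2-1=\frac{\Delta_i^2}{2\xi_i(s)\xi_i(t)}\in\Big[\frac{\sigma_\ell^2}{32},\ \frac14\Big].$$
Since $\sigma_\ell\le\sigma_1$, we have $2b\sigma_\ell^3\le\sigma_\ell^2/(128Q)\le q/(4Q)$. So $c_j^\pm=\rho_j^{\pm1}-1+q/(4Q)$ lies in $[0,q/(2Q)]$ for $j\neq i$. Hence $q+\sum c_j^\pm\le2q\le1/2$.

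(ii) Let $q_i$ be the parameter of $k^{(i)}$, with $q_i=0$ for $i\notin I$. Put $\theta=\sum_iq_i\in(0,Q]$. In each of the two entries indexed by $j$, the factors with $i\ne j$ have product at least $\prod_{i\ne j}(1-q_i/(4Q))\ge1-\theta/(4Q)$. These two entries therefore sum to at least $(2+2q_j)(1-\theta/(4Q))$. Summing over $j$ gives at least
$$(2Q+2\theta)\Big(1-\frac\theta{4Q}\Big)=2Q+\frac{3\theta}2-\frac{\theta^2}{2Q}\ge2Q+\theta.\qquad∎$$

**Prototypes.** Let $\pi_1<\dots<\pi_Q$ be the first $Q$ primes, and let $d=2Q+3$. Define, in $(0,\pi_Q]^d$,
$$u_i(t)=\big(1,\ \pi_i,\ 1/\pi_i,\ g(t)\big),\qquad v_i(k)=\big(1,\ \pi_i/\pi_{i+1},\ \pi_{i+1}/\pi_i,\ k\big).$$
The *multipliers of family $i$* are the $v_i(k)$ with $k$ a vertex of $P_i$. Let $Y(t)$ consist of the $4Q^2$ multipliers and $u_1(t),\dots,u_Q(t)$. By Lemma B.3(i), each $i$-deviation $s$ of $t$ satisfies
$$u_i(s)=\sum_k\lambda_k\,v_i(k)\odot u_{i+1}(t) \tag{B.1}$$
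for some convex weights $\lambda_k$ on the vertices of $P_i$.

**Lemma B.4.** No column $y$ of $Y(t)$ is a nonnegative combination of the other columns of $\Pi_Q(Y(t))$.

*Proof.* Suppose $y=\sum_z\lambda_zz$ with all $\lambda_z>0$. The first entry gives $\sum\lambda_z=1$. The next two give
$$\sum_z\lambda_z\Big(\frac{z_2}{y_2}+\frac{y_2}{z_2}-2\Big)=0,$$
so $z_2=y_2$ for every product $z$ used. Suppose $z$ contains $c_j$ copies of $u_j(t)$ and $n_j$ multipliers of family $j$. The exponent of $\pi_j$ in $z_2$ is $c_j+n_j-n_{j-1}$, and these exponents sum to $\sum_jc_j$. By unique factorization, they equal the exponents in $y_2$.

*Case 1: $y$ is a multiplier of family $i$.* Then all $c_j$ vanish, and $n_j=\mathbf 1_{j=i}+n_*$ for an integer $n_*\ge0$. The order of $z$ is $1+Qn_*\le Q$, so $n_*=0$. Thus every $z$ is another multiplier of family $i$. This contradicts the choice of the multipliers as vertices.

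*Case 2: $y=u_i(t)$.* Then $z$ has exactly one factor $u_l(t)$. Moreover, $n_j=\mathbf 1_{j\in I}+n_*$, where $I$ is the cyclic interval $\{i,\dots,l-1\}$, empty if $l=i$. As $l\notin I$, we have $n_*=n_l\ge0$, and the order bound again forces $n_*=0$. Since $z$ is not the column $y$, the set $I$ is nonempty.

Divide the last $2Q$ entries by those of $g(t)$ and add them up. This linear functional equals $2Q$ on $y$. It exceeds $2Q$ on every $z$ by Lemma B.3(ii), a contradiction. ∎

*Proof of Proposition B.2.* Fix affinely independent integer vectors $z_0,\dots,z_d$ whose convex hull contains $[-\pi_Q,\pi_Q/\nu]^d$. For real $\tau$, define affine maps on $\mathbb R^d$ by
$$\varphi_\tau(y)=\frac{1-\tau}2\mathbf 1+\frac\tau\nu\, y,\qquad \psi_\tau(z)=\frac{1-\tau}{1-\nu}\Big(\frac{2-\nu(1-\tau)}4\mathbf 1+\tau z\Big).$$
At $\tau=0$, their entries equal $1/2$ and $c_\nu=\frac{2-\nu}{4(1-\nu)}\in(\frac12,\frac34]$, respectively. We can therefore fix rationals $0=\tau_0<\dots<\tau_{2Q}<1$, depending only on $Q$ and $\nu$, at which all entries of $\varphi_\tau(y)$, for $y\in[0,\pi_Q]^d$, and of the $\psi_\tau(z_j)$ lie in $[0,1]$.

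Let $\Phi$ and $\Psi$ stack these maps over the $2Q+1$ values of $\tau$. This gives $m$ bands. Set $x_i(t)=\Phi(u_i(t))$. The fixed sources are the images of the multipliers under $\Phi$, together with $\Psi(z_0),\dots,\Psi(z_d)$. There are $4Q^2+2Q+4=r-Q$ of them. All these vectors are distinct, and property 2 follows from the formulas.

*Property 1.* With the weights of (B.1), put
$$z=\frac{u_i(s)}\nu-\frac12\Big(\sum_k\lambda_kv_i(k)+u_{i+1}(t)\Big)\in[-\pi_Q,\pi_Q/\nu]^d.$$
For any $y',y''$, we have
$$\nu\,\varphi_\tau(y')\odot\varphi_\tau(y'')=\frac{\nu(1-\tau)^2}4\mathbf 1+\frac{\tau(1-\tau)}2(y'+y'')+\frac{\tau^2}\nu\,y'\odot y''.$$
Together with (B.1), this gives
$$x_i(s)=\nu\sum_k\lambda_k\,\Phi(v_i(k))\odot x_{i+1}(t)+(1-\nu)\Psi(z).$$
Since $\Psi(z)$ is a convex combination of the $\Psi(z_j)$, property 1 holds.

*Property 3.* Suppose a source is a convex combination of $0$ and the other columns of $\Pi_Q(W(t))$.

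If the source is $\Psi(z_j)$, consider a band with $\tau=0$. The sources $\Psi(z_l)$ have value $c_\nu$ there, and all other columns have value at most $\max(1/2,c_\nu^2)<c_\nu$. So all the weight is on the other $\Psi(z_l)$. Since $\Psi$ is affine and injective, this contradicts affine independence.

If the source is $\Phi(y)$, the relation is an equality between vector polynomials in $\tau$ of degree at most $2Q$. It holds at $2Q+1$ points, hence also at $\tau=1$. There $\psi_1=0$ and $\varphi_1(y)=y/\nu$. We obtain a nonnegative combination excluded by Lemma B.4.

Thus $\alpha_Q(W(t))>0$. This margin is the distance from a source to the affine hull of some affinely independent points among $0$ and the columns of $\Pi_Q(W(t))$. Its square is a ratio of Gram determinants of bounded size, hence a positive rational of $O(3^h\log b)$ bits. ∎

### B.2. Proof for greedy algorithms

**Theorem B.5.** For every $n>r$ and every deterministic greedy algorithm, there is an LQ separable matrix with $n$ distinct pixels, nonlinearity $\nu$ and $\alpha_Q(W)\ge2^{-O(3^n)}$, on which the last pixel extracted is a source.

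*Proof.* Use Proposition B.2 with $b=2$ and $h=n-r$. We build the matrix from left to right, together with a prefix of $t$ that starts empty. The *pool* consists of the fixed sources not yet listed and all $x_i(s)$ such that $s$ extends the prefix.

While the prefix has length $\ell-1<h$, consider the score function assigned to the columns listed so far. Append a pool element of largest score. If it is a fixed source, leave the prefix unchanged. If it is $x_i(s)$, obtain $t_\ell$ from $s_\ell$ by changing coordinate $i$. Then $s$ is an $i$-deviation of every extension of the new prefix, and $x_i(s)$ leaves the pool.

When the prefix has length $h$, append the remaining pool. It consists of sources of $W(t)$ and includes $x_1(t),\dots,x_Q(t)$. The matrix now contains the $r$ sources and $h$ mixed pixels.

The pool only shrinks. So each column appended in the loop has, at that step, a score at least as large as that of every later column. By induction, the algorithm extracts these columns in order. It therefore takes every mixed pixel before any of $x_1(t),\dots,x_Q(t)$. ∎

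### B.3. Proof for multi-pass algorithms

We define a distribution $\mathcal D_h$ on tuples $(t,A_1,\dots,A_Q)$ with $t\in\mathcal T_h$ and $A_i\subseteq\mathcal T_h$. For $h=0$, the sequence $t$ is empty and $A_i=\{t\}$. For $h\ge1$:

- Draw a uniform $a\in[b]^Q$ and, independently, $J'=(t',A_1',\dots,A_Q')\sim\mathcal D_{h-1}$.
- Set $A_{i,a_i}=A_i'$. For $c\ne a_i$, draw the *filler* $A_{i,c}$ from the marginal law of $A_i'$, independently of everything else.
- Set $t=(a,t')$ and $A_i=\bigcup_{c\in[b]}\{a^{i\leftarrow c}\}\times A_{i,c}$, where $a^{i\leftarrow c}$ is $a$ with coordinate $i$ replaced by $c$.

By induction, $t\in A_i$, every other element of $A_i$ is an $i$-deviation of $t$, and $s\mapsto(s_{1,i},\dots,s_{h,i})$ is a bijection from $A_i$ to $[b]^h$.

**Lemma B.6.** Let player $i$ hold $A_i$. Suppose the players, in a fixed order, write a total of $R<h$ messages of $S$ bits on a public board. A guess for $t$ computed from the board is correct with probability at most $b^{-Q}+R\sqrt{S/b}$.

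*Proof.* By averaging, we may assume the protocol is deterministic. We use induction on $R$. For $R=0$, the claim holds because $t_1$ is uniform.

Let player $i$ write the first message $Z$. Given $a$, the sets $A_{i,1},\dots,A_{i,b}$ are independent, and their joint law does not depend on $a$. The message is a function of these sets and of $a_{-i}$, the coordinates of $a$ other than $i$. By Lemma A.1,
$$I(Z;A_i'\mid a)=\frac1b\sum_{c=1}^bI(Z;A_{i,c}\mid a_{-i})\le\frac Sb.$$
Given $(a,A_i')$, the message depends only on player $i$'s fillers, so it is independent of $J'$. Hence $I(Z;J'\mid a)\le S/b$. By Lemma A.1 again, the law of $(a,Z,J')$ is within total variation distance $\sqrt{S/b}$ of the product of the law of $(a,Z)$ and $\mathcal D_{h-1}$.

Given $(a,Z,J')$, the fillers of different players are independent. Those of a player $j\ne i$ have their original law. Those of player $i$ have a law depending only on $(a,Z,A_i')$.

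This yields a protocol with $R-1$ messages for $J'\sim\mathcal D_{h-1}$. The players sample $(a,Z)$ publicly and sample their fillers privately from these conditional laws, making an arbitrary choice if the conditioning event is null. They run the remaining messages and delete the first level of the guess. The success probability drops by at most $\sqrt{S/b}$, and the induction hypothesis applies. ∎

**Theorem B.7.** Theorem 3.2 holds with the dimensions of B.1, with $\alpha_Q$ in place of $\alpha_4$, with $C=C(p,\nu,Q)$, and with the conclusion
$$S\ge\frac{n^{1/(Qp+1)}}{16Q^2p^2}.$$

*Proof.* Let $h=Qp+1$ and $b=\lfloor(n/(2Q))^{1/h}\rfloor$. For large $n$, we have $b\ge2$ and $n-Qb^h\ge r$. Since $2Q\le2^h$, we also have $b\ge n^{1/h}/4$.

Draw $(t,A_1,\dots,A_Q)\sim\mathcal D_h$. Fill the first $n-Qb^h$ columns with the fixed sources, repeated in a fixed way. Then, for $i=1,\dots,Q$, list the pixels $x_i(s)$, $s\in A_i$, in the lexicographic order of $(s_{1,i},\dots,s_{h,i})$. By Proposition B.2, this matrix is LQ separable with sources $W(t)$, and it has the required nonlinearity, bit size and margin.

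Player $i$ runs the algorithm on block $i$ and writes its state on the board. Player 1 also handles the fixed columns. The $p$ passes take $Qp=h-1$ messages.

A successful output determines $t$. If it is a set of pixels, Lemma B.1 recovers $W(t)$ from it. If it is a list of indices, the position of $x_i(t)$ in block $i$ gives $(t_{1,i},\dots,t_{h,i})$. Lemma B.6 therefore gives
$$\frac23\le\frac1{16}+Qp\sqrt{S/b}.$$
Hence $S\ge b/(4Q^2p^2)$, which proves the claim. ∎

### B.4. Proof for SNPALQ

*Proof of Theorem 3.3.* Take $k$ vectors with entries in $[0,1]$ whose products of orders one to eight are linearly independent. The coordinate functions on the grid $\{0,\frac18,\dots,1\}^k$ will do. Multiply them by a small $\sigma>0$ and append $k$ zero bands, obtaining $b_1,\dots,b_k$. With $e_i$ the unit vector of the $i$th new band, let
$$a_i=b_i\odot b_i+\eta e_i,\qquad W=[b_1,\dots,b_k,a_1,\dots,a_k].$$
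On the old bands, the coefficient of any given product of the $b_j$ of order at most eight defines a linear functional.

The coefficient of $b_i$ shows that, on the old bands, $b_i$ is at distance at least $c_0\sigma$ from the span of all the other such products. Here $c_0>0$ depends only on $k$. In its new band, $a_i$ has value $\eta$, while all other columns of $\Pi_4(W)$ have value at most $\eta^2$. Also $\|a_i-b_i\odot b_i\|=\eta$. Hence $\eta/2\le\alpha_4(W)\le\eta$ for small $\eta$.

Fix $\sigma$ with $c_0\sigma>2\sqrt{mL/\mu}\,\sigma^2$, and take $\eta\le\sigma^2$. The mixed pixels are
$$x(c)=\sum_{i<j}c_{ij}\,a_i\odot a_j=\sum_{i<j}c_{ij}\,b_i\odot b_i\odot b_j\odot b_j,$$
with $c\ge0$ and $\|c\|^2=1/D$, so that $\sum c_{ij}\le1$. For a constant $B$ fixed below, choose $\Omega(\eta^{-(D-1)/2})$ such vectors $c$ with pairwise squared distances at least $2B\eta$.

Consider the functional that pairs $c$ with the coefficients of these $D$ fourth-order products. Its norm is at most some $C_1=C_1(k,\sigma)$. It equals $1/D$ on $x(c)$ and is at most $1/D-B\eta$ on the other mixed pixels. It vanishes on the $b_i$. It also vanishes on all pairwise products of the $b_i$ and the mixed pixels, since these have orders two, five or eight.

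So, for small $\eta$, as long as no $a_i$ has been extracted, each remaining mixed pixel is at distance at least $B\eta/C_1$ from the current hull. Fix $B>C_1\sqrt{L/\mu}$.

Consider the first step that extracts some $a_i$. If $b_i$ were still unextracted, its distance to the hull would be at least $c_0\sigma>\sqrt{L/\mu}\,\|a_i\|$. By (2.1), it would have a larger score than $a_i$. Thus $b_i$ has been extracted, and $a_i$ is within $\eta$ of the hull. By (2.1), any remaining mixed pixel would then have a larger score than $a_i$, so none remains. ∎

### B.5. Proof for TS

**Lemma B.8.** The function $e$ is continuous on pairs of $m\times r$ matrices. The sets $\{V':V'\text{ undercuts }V\}$, indexed by $V$, and the sets $\{x:\operatorname{dist}(x,\mathcal H(V))>\epsilon\}$, indexed by $(V,\epsilon)$, have VC-dimensions bounded in terms of $m$ and $r$.

*Proof.* The distance to $\mathcal H(V)$ is the minimum of a continuous function over a fixed simplex. Both families are defined by first-order formulas depending only on $m$ and $r$, so Lemma A.3 applies. ∎

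**Lemma B.9 (after [1]).** There is $\kappa=\kappa(m,r)$ such that every nonempty compact $\mathcal C\subseteq[0,1]^{m\times r}$ contains $V_1,\dots,V_\kappa$ with each $V\in\mathcal C$ undercut by some $V_j$.

*Proof.* Let $\mathcal F\subseteq\mathcal C$ be finite and nonempty. The zero-sum game on $\mathcal F$ with payoff $\operatorname{sign}(e(V,V')-e(V',V))$ is antisymmetric, so it has value zero. Hence there is a distribution on $\mathcal F$ under which each $V\in\mathcal F$ is undercut with probability at least $1/2$. Lemmas B.8 and A.2, with $\gamma=1/3$, give $\kappa(m,r)$ members of $\mathcal F$ that together undercut all of $\mathcal F$.

For each $V\in\mathcal C$, the tuples in $\mathcal C^\kappa$ having a member that undercuts $V$ form a closed set. We have shown that any finitely many of these sets intersect. By compactness, they all do. ∎

*Proof of Theorem 3.4.* In every round, $\mathcal C$ is compact and contains $W$, so step (c) is possible.

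*Total weight.* By Lemmas B.8 and A.2 with $\zeta=1/(3T)$, the following holds in all rounds with probability at least $2/3$: for every $V\in\mathcal C$, the pixels farther than $\epsilon$ from $\mathcal H(V)$ carry at most a fraction $\gamma$ of the weight. Each round then multiplies the total weight by at most $1+\beta\kappa\gamma=1+1/T$. The final total is less than $3n$.

*Recovery.* Fix one pure pixel per source. If one of these $r$ pixels were flagged in every round, one of them would reach weight at least $\beta^{T/r}\ge3n$. So there is a round in which none is flagged. In that round, $e(W,V_j)\le2\epsilon$ for all $j$. Some $V_j$ undercuts $W$, and for it $e(V_j,W)\le2\epsilon$ as well.

By Lemma B.1, each source $w$ is within
$$E=2\epsilon\big(1+6K(W)/\alpha_4(W)\big)$$
of a column $v$ of this $V_j$. The pixel nearest to $v$ is within $E+\epsilon$ of $v$, hence within $2E+\epsilon$ of $w$. Since $\alpha_4(W)\le K(W)$, this is at most $29\epsilon K(W)/\alpha_4(W)$. For $\epsilon=0$, the output contains the sources, and BF identifies them by Lemma B.1.

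*Memory.* Since $T\ge r$, we have $\beta\le6n^{r/T}$. The stored samples contain $TM=O(p^2n^{r/(p-1)}\log(pn))$ pixels. The counters, including the running total weight used for sampling, need $O(p+\log n)$ bits.

*Time.* Replace the two predicates of Lemma B.8 by quantifier-free equivalents. Step (c) then asks for a solution of a formula with a bounded number of variables and $O(M)$ polynomials of bounded degree. By Lemma A.3, it takes time $(M\Lambda)^{C'}$, with $C'=C'(m,r)\ge1$. For a constant $p\ge1+2C'r$, we have $M^{C'}=O(n)$.

Each pixel takes part in a bounded number of sign tests at the resulting algebraic points, each costing $\Lambda^{O(1)}$. Sampling can be done with prefix sums of the weights. This gives the stated time. ∎
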